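\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{D_{\mathrm{KL}}^{\pi}}
\newcommand{\Dt}{\widetilde D_{\mathrm{KL}}^{\pi}}
\newcommand{\w}{\mathbf w}
\newcommand{\X}{\mathcal X}
\newcommand{\ii}[1]{\llbracket #1\rrbracket}

\title{An elementary proof of the information-theoretic minimax theorem
for multivariate Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mathcal B=\{P_1,\ldots,P_n\}$ be a family of transition matrices on a
finite product space, and let $\mathcal F$ consist of the transition matrices
that factorize along a given partition of the coordinates. Lai and Choi showed
that
\[
\min_{Q\in\mathcal F}\max_{P\in\mathcal B}\D(P\|Q)
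\]
is the maximum of an explicit concave function on the probability simplex. They
enlarge the nonconvex class $\mathcal F$ to a convex set of logarithms and apply
Lagrangian strong duality. We prove all parts of their theorem from Gibbs'
inequality and the fact that a continuous function on the simplex has a maximum.
The central step is a one-line comparison, adapted from the theory of channel
capacity, that never leaves $\mathcal F$. It also gives the mixed strategy Nash
equilibrium of the associated game. Stationarity of the $P_i$ is not needed.
\end{abstract}

\section{Introduction}

A Markov chain with many coordinates is easier to simulate and to analyze when
blocks of coordinates move independently. Suppose that one chain of this kind
must stand in for several given chains, and that it is judged by its largest
Kullback--Leibler (KL) error. Lai and Choi \cite{LC} found that the best choice
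is obtained by averaging the given chains with suitable weights and projecting
the average onto each block. This note gives a short, self-contained proof of
their result.

\paragraph{Related works.}
Three lines of work are relevant: projection onto product chains, minimax
problems for Markov chains, and channel capacity. On the first, Choi, Wang and
Wolfer \cite{CWW} identify the factorizable chain closest to a single chain, and
\cite[Lemma~2.1]{LC} extends this to weighted families. Our
Lemma~\ref{lem:proj} reproves the part of that result which we need. On the
second, Choi and Wolfer \cite{CW} use Lagrangian duality for minimax
approximation by reversible generators, and \cite{LC} carries the method over to
factorizable chains. We know of no other proof of the theorem of \cite{LC} in
the literature.

On the third, the analogous statement for probability distributions with no
factorization constraint is the redundancy--capacity theorem; see
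\cite{Gal,Top72,Kem,Hau}. The device we use is to move an optimal mixture
slightly towards a competitor and let the step tend to zero. It is classical,
and we claim no credit for it. It appears in Tops\o e's work on maximum entropy
\cite{Top79}, in the proof of the saddle point property of capacity in
\cite[Chapter~5]{PW}, and for general losses in Gr\"unwald and Dawid \cite{GD}.
Our contribution is to show that it settles the factorized problem directly, so
that convex duality can be dropped altogether. No result from these references
is assumed below.

\paragraph{Problem setup.}
Fix a positive probability mass $\pi$, transition matrices
$\mathcal B=\{P_1,\ldots,P_n\}$, and a partition $\mathbf S=(S_1,\ldots,S_m)$ of
the coordinates. In the notation of Section~\ref{sec:prelim}, the core of
\cite[Theorem~3.2]{LC} is the identity
\begin{equation}\label{eq:main}
\min_{Q\in\mathcal F(\mathbf S)}\max_{P\in\mathcal B}\D(P\|Q)
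=\max_{\w\in\mathcal S_n}\sum_{i=1}^n w_i\,
\D\bigl(P_i\,\big\|\otimes_{j=1}^m\overline P(\w)^{(S_j)}\bigr).
\end{equation}

\paragraph{The minimax identity without convex duality.}
The proof in \cite{LC} passes to the convex hull of
$\{\ln Q;\ Q\in\mathcal F\}$, derives a Pythagorean identity there, invokes
Slater's strong duality theorem, and returns to $\mathcal F$ through
complementary slackness. One could instead parametrize $\mathcal F$ by its
factors and appeal to a minimax theorem such as Sion's \cite{Sion}, but this
again leaves the main step to a general theorem. In Section~\ref{sec:minimax}
that step is the single display \eqref{eq:key}. It mixes weight vectors and never
mixes two members of $\mathcal F$, so the nonconvexity of $\mathcal F$ plays no
role. We use no separating hyperplane, fixed point, derivative or uniqueness
argument. The statements of \cite{LC} about the enlarged problem, including
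strong duality, then follow as consequences.

\paragraph{The two-person game.}
In Section~\ref{sec:game} we read off the Nash equilibrium of
\cite[Theorem~4.1]{LC} from the same two lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Projections, averages and factorizable chains}

Write $\ii d=\{1,\ldots,d\}$. Let $\X=\X^{(1)}\times\cdots\times\X^{(d)}$ be
finite, let $\mathcal L(\X)$ be the set of transition matrices on $\X$, and let
$\pi$ be a probability mass with $\pi(x)>0$ for all $x\in\X$. For
$S\subseteq\ii d$, let $x^{(S)}\in\X^{(S)}=\prod_{k\in S}\X^{(k)}$ be the
restriction of $x$ to $S$, and let $\pi^{(S)}$ be the corresponding marginal of
$\pi$. The \textbf{keep-$S$-in} matrix $P^{(S)}\in\mathcal L(\X^{(S)})$ of
$P\in\mathcal L(\X)$ is defined by
\begin{equation}\label{eq:keep}
\pi^{(S)}(a)\,P^{(S)}(a,b)
=\sum_{x,y;\ x^{(S)}=a,\ y^{(S)}=b}\pi(x)P(x,y).
\end{equation}

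Given a partition $\mathbf S=(S_1,\ldots,S_m)$ of $\ii d$, the class
$\mathcal F=\mathcal F(\mathbf S)$ of \textbf{factorizable} matrices consists of
the tensor products $Q=\otimes_{j=1}^mM_j$ with
$M_j\in\mathcal L(\X^{(S_j)})$, that is,
\[
Q(x,y)=\prod_{j=1}^m M_j\bigl(x^{(S_j)},y^{(S_j)}\bigr).
\]
For such $Q$, \eqref{eq:keep} gives $Q^{(S_j)}=M_j$, so this is the class
considered in \cite{LC}.

Fix $\mathcal B=\{P_1,\ldots,P_n\}\subseteq\mathcal L(\X)$. The $P_i$ may have
zero entries and need not be $\pi$-stationary. For $\w$ in the simplex
$\mathcal S_n=\{\w\in\mathbb R_+^n;\ \sum_iw_i=1\}$, put
\[
\overline P(\w):=\sum_{i=1}^nw_iP_i,\qquad
Q_\w:=\otimes_{j=1}^m\overline P(\w)^{(S_j)}\in\mathcal F.
\]
The entries of $\overline P(\w)^{(S_j)}$ are linear in $\w$, so $Q_\w$ is
continuous in $\w$.

\subsection{KL divergence and the best approximation on average}

We use the conventions $\ln(1/0)=-\ln0=\infty$ and $0\cdot(\pm\infty)=0$. For
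probability vectors $p,q$ on a finite set, \textbf{Gibbs' inequality} states
that
\begin{equation}\label{eq:gibbs}
\sum_bp(b)\ln\frac1{q(b)}\ \ge\ \sum_bp(b)\ln\frac1{p(b)}.
\end{equation}
It follows by summing $p(b)\ln\frac{q(b)}{p(b)}\le q(b)-p(b)$ over the support
of $p$. The \textbf{KL divergence} from $Q$ to $P$ with respect to $\pi$ can be
written as
\begin{equation}\label{eq:KL}
\D(P\|Q)=-H(P)+\sum_{x,y}\pi(x)P(x,y)\ln\frac1{Q(x,y)},
\end{equation}
where $H(P):=-\sum_{x,y}\pi(x)P(x,y)\ln P(x,y)$ is finite. It is nonnegative by
\eqref{eq:gibbs}. Since $u\mapsto\ln(1/u)$ is continuous from $[0,1]$ to
$[0,\infty]$, the map $Q\mapsto\D(P\|Q)$ is continuous from $\mathcal L(\X)$ to
$[0,\infty]$ for each fixed $P$.

Define the average loss $R$, and the function $f$ that is maximized in
\eqref{eq:main}, by
\[
R(\w,Q):=\sum_{i=1}^nw_i\D(P_i\|Q),\qquad f(\w):=R(\w,Q_\w).
\]

\begin{lemma}\label{lem:proj}
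We have $R(\w,Q)\ge f(\w)$ for all $\w\in\mathcal S_n$ and $Q\in\mathcal F$.
Moreover, $f$ is finite and continuous on $\mathcal S_n$.
\end{lemma}

\begin{proof}
Let $Q=\otimes_jM_j$. In \eqref{eq:KL}, split the logarithm of the product,
average over $i$, and group the terms by \eqref{eq:keep}. The terms being
regrouped lie in $[0,\infty]$, and we obtain
\[
R(\w,Q)=-\sum_{i=1}^nw_iH(P_i)
+\sum_{j=1}^m\sum_{a}\pi^{(S_j)}(a)
\sum_{b}\overline P(\w)^{(S_j)}(a,b)\ln\frac1{M_j(a,b)}.
\]
By \eqref{eq:gibbs}, the choice $M_j=\overline P(\w)^{(S_j)}$, which is
$Q=Q_\w$, minimizes every sum over $b$. With this choice each summand has the
form $-u\ln u$ with $u\in[0,1]$ linear in $\w$, and so is finite and continuous.
\end{proof}

\section{The minimax problem}\label{sec:minimax}

By Lemma~\ref{lem:proj}, $f$ attains its maximum on the compact set
$\mathcal S_n$. From now on $\w^*$ is an arbitrary maximizer, and
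\[
V:=f(\w^*),\qquad Q^*:=Q_{\w^*}.
\]
No $P_i$ can have divergence greater than $V$ from $Q^*$, since giving it a
little more weight would then increase $f$. The next lemma makes this precise.

\begin{lemma}\label{lem:key}
For every $i\in\ii n$ we have $\D(P_i\|Q^*)\le V$.
\end{lemma}

\begin{proof}
Let $\mathbf e_i$ be the $i$th unit vector, and put
$\w(t)=(1-t)\w^*+t\,\mathbf e_i$ for $0<t<1$. The maximality of $V$, the
definition of $f$, and Lemma~\ref{lem:proj} give in turn
\begin{equation}\label{eq:key}
V\ge f(\w(t))
=(1-t)R(\w^*,Q_{\w(t)})+t\,\D(P_i\|Q_{\w(t)})
\ge(1-t)V+t\,\D(P_i\|Q_{\w(t)}).
\end{equation}
As $V$ is finite, $\D(P_i\|Q_{\w(t)})\le V$. Now let $t\downarrow0$, so that
$Q_{\w(t)}\to Q^*$.
\end{proof}

The two lemmas show that, for every $Q\in\mathcal F$,
\begin{equation}\label{eq:chain}
\max_{i}\D(P_i\|Q^*)\ \le\ V\ \le\ R(\w^*,Q)\ \le\ \max_{i}\D(P_i\|Q).
\end{equation}
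Since $Q^*\in\mathcal F$, \emph{this proves the minimax identity
\eqref{eq:main}}, with the minimum attained at $Q^*$.

The full theorem of \cite{LC} also covers an enlarged problem, which we now
recall. With logarithms taken entrywise and valued in $[-\infty,0]$, let
\[
\mathcal A:=\Bigl\{\sum_{k=1}^lc_k\ln Q_k;\ l\in\mathbb N,\
\mathbf c\in\mathcal S_l,\ Q_1,\ldots,Q_l\in\mathcal F\Bigr\}.
\]
The \textbf{generalized KL divergence} is
$\Dt(P\|A):=-H(P)-\sum_{x,y}\pi(x)P(x,y)A(x,y)$, so that
$\Dt(P\|\ln Q)=\D(P\|Q)$. The matrix $\ln Q_\w$ is denoted $A_n^*(\w)$ in
\cite{LC}. The primal problem is
\begin{equation}\label{eq:primal}
\min_{A\in\mathcal A,\ r\ge0}\ r
\qquad\text{subject to}\qquad
\Dt(P_i\|A)\le r\quad\text{for all }i\in\ii n,
\end{equation}
and its Lagrangian dual is
\begin{equation}\label{eq:dual}
\max_{\w\in\mathbb R_+^n}\ \inf_{A\in\mathcal A,\ r\ge0}L(r,A,\w),
\qquad
L(r,A,\w):=r+\sum_{i=1}^nw_i\bigl(\Dt(P_i\|A)-r\bigr).
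\end{equation}

\begin{theorem}[{Lai and Choi \cite[Theorem~3.2]{LC}}]\label{thm:main}
The function $f$ has a maximizer on $\mathcal S_n$, and its maximizers are
exactly the solutions of \eqref{eq:dual} that lie in $\mathcal S_n$. The
following hold for every such maximizer $\w^*$.
\begin{enumerate}
\item\label{it:sd} (Strong duality) Problems \eqref{eq:primal} and
\eqref{eq:dual} have the same value, and
\[
\min_{A\in\mathcal A}\max_{P\in\mathcal B}\Dt(P\|A)
=\max_{\w\in\mathcal S_n}\sum_{i=1}^nw_i\Dt(P_i\|\ln Q_\w)
=\sum_{i=1}^nw_i^*\Dt(P_i\|\ln Q_{\w^*}).
\]
\item\label{it:cs} (Complementary slackness) If $(A,r)$ solves
\eqref{eq:primal}, then $\Dt(P_i\|A)=r$ when $w_i^*>0$, and $\Dt(P_i\|A)\le r$
when $w_i^*=0$.
\item\label{it:eq} (Equivalence of the two problems)
\[
\min_{Q\in\mathcal F}\max_{P\in\mathcal B}\D(P\|Q)
=\min_{A\in\mathcal A}\max_{P\in\mathcal B}\Dt(P\|A).
\]
\item\label{it:mm} (Minimax identity)
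\[
\min_{Q\in\mathcal F}\max_{P\in\mathcal B}\D(P\|Q)
=\max_{\w\in\mathcal S_n}\sum_{i=1}^nw_i\D(P_i\|Q_\w)
=\sum_{i=1}^nw_i^*\D(P_i\|Q_{\w^*}).
\]
\item\label{it:cc} (Concavity) The map
$\w\mapsto f(\w)=\sum_iw_i\D(P_i\|Q_\w)$ is concave on $\mathcal S_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The existence of $\w^*$ and item~\eqref{it:mm} were proved above.

For $A=\sum_kc_k\ln Q_k\in\mathcal A$ we have
$\Dt(P_i\|A)=\sum_kc_k\D(P_i\|Q_k)$. Hence, by Lemma~\ref{lem:proj}, for all
$\w\in\mathcal S_n$,
\begin{equation}\label{eq:relaxed}
\sum_iw_i\Dt(P_i\|A)=\sum_kc_kR(\w,Q_k)\ge f(\w),
\qquad\text{with equality at }A=\ln Q_\w.
\end{equation}
So \eqref{eq:chain} extends to every $A\in\mathcal A$:
\begin{equation}\label{eq:chainA}
\max_i\Dt(P_i\|\ln Q^*)\ \le\ V\ \le\ \sum_iw_i^*\Dt(P_i\|A)
\ \le\ \max_i\Dt(P_i\|A).
\end{equation}
Thus the minimax value over $\mathcal A$ and the value of \eqref{eq:primal} are
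attained and equal $V$. This gives item~\eqref{it:eq} and the display in
item~\eqref{it:sd}.

To evaluate \eqref{eq:dual}, write a multiplier as $s\mathbf u$ with $s\ge0$ and
$\mathbf u\in\mathcal S_n$. Then
\[
L(r,A,s\mathbf u)=(1-s)r+s\sum_iu_i\Dt(P_i\|A).
\]
By \eqref{eq:relaxed}, the infimum over $(A,r)$ is $sf(\mathbf u)$ if $s\le1$
and $-\infty$ if $s>1$. As $f\ge0$, the dual value is $V$, which completes
item~\eqref{it:sd}. The case $s=1$ shows that the dual solutions in
$\mathcal S_n$ are the maximizers of $f$.

For item~\eqref{it:cs}, a solution of \eqref{eq:primal} has $r=V$. The numbers
$\Dt(P_i\|A)$ are then at most $V$, while their $\w^*$-average is at least $V$
by \eqref{eq:chainA}. Those with positive weight must equal $V$.

For item~\eqref{it:cc}, let $\w=(1-t)\mathbf u+t\mathbf v$ with
$\mathbf u,\mathbf v\in\mathcal S_n$ and $0<t<1$. By Lemma~\ref{lem:proj},
\[
f(\w)=(1-t)R(\mathbf u,Q_\w)+tR(\mathbf v,Q_\w)
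\ge(1-t)f(\mathbf u)+tf(\mathbf v).\qedhere
\]
\end{proof}

\begin{remark}
In \cite{LC} the members of $\mathcal A$ are introduced as real matrices, but
$\ln Q$ is treated as a member for every $Q\in\mathcal F$. This is why we allow
the entry $-\infty$. Excluding it changes none of the infima over $\mathcal A$:
mix each factor of $Q_\w$ with a proportion $\varepsilon$ of the uniform
transition matrix, and let $\varepsilon\downarrow0$. Under that reading the
theorem therefore holds with $\inf_A$ in place of $\min_A$. The infimum need not
then be attained, as $\mathcal B=\{I\}$ with $|\X|\ge2$ shows.
\end{remark}

\section{The information-theoretic game}\label{sec:game}

In the game of \cite[Section~4]{LC}, a probabilist picks $Q\in\mathcal F$ and
Nature draws $P_i$ with probability $w_i$. The probabilist loses $\D(P_i\|Q)$ to
Nature, so the expected loss is $R(\w,Q)$.

\begin{theorem}[{Mixed strategy Nash equilibrium, \cite[Theorem~4.1]{LC}}]
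The pair $(Q^*,\w^*)$, where $Q^*=\otimes_{j=1}^m\overline P(\w^*)^{(S_j)}$, is
a Nash equilibrium, and
\[
\min_{Q\in\mathcal F}\max_{\w\in\mathcal S_n}R(\w,Q)
=\max_{\w\in\mathcal S_n}\min_{Q\in\mathcal F}R(\w,Q)=V.
\]
\end{theorem}

\begin{proof}
For all $\w\in\mathcal S_n$ and $Q\in\mathcal F$, Lemmas~\ref{lem:key}
and~\ref{lem:proj} give
\[
R(\w,Q^*)\le V=R(\w^*,Q^*)\le R(\w^*,Q).
\]
So neither player gains by deviating, and both iterated optima equal $V$.
\end{proof}

\end{document}
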